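# Minimax risk of convex function classes under arbitrary designs via combinatorial discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression when nothing is assumed about the design points. For every convex class of functions on every domain, we determine the minimax risk under the least favourable design up to universal constants. It is the risk of an ellipsoid whose $m$th semi-axis is a normalized, real-valued version of the combinatorial discrepancy of the class on $m$ points. The same ellipsoid gives the uniform metric entropy of the class. Neither statement needs boundedness or regularity. It follows that a bounded convex class can be estimated at the rate $n^{-2/3}$, up to logarithmic factors and for all designs, if and only if its discrepancy is polylogarithmic.

Passing from discrepancy to risk, we show that the risk bound of Fang, Guntuboyina and Sen for Hardy–Krause variation denoising holds unchanged for every design. We also find the rate exponents for the constraints between isotonic and entirely monotone regression. In the opposite direction, we prove that the combinatorial discrepancy of Euclidean balls in $\mathbb R^d$, $d\ge2$, has order $m^{1/2-1/(2d)}\sqrt{\log m}$. Thus the logarithm in the upper bound of Matoušek, Welzl and Wernisch is necessary.

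## 1. Introduction

Suppose that an unknown function $f^*$ on a set $\mathcal X$ belongs to a known class $\mathcal F$, and that we observe

$$y_i=f^*(x_i)+\xi_i,\qquad \xi_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\qquad i=1,\dots,n. \tag{1}$$

The design points $x_i\in\mathcal X$ are fixed and may repeat. The risk of an estimator $\hat f$ is

$$\mathcal R(\hat f,f^*)=\mathbb E\,\frac1n\sum_{i=1}^n\big(\hat f(x_i)-f^*(x_i)\big)^2 .$$

On the line, bounded monotone functions and functions of bounded variation can be estimated at the rate $n^{-2/3}$ wherever the design points lie. Fang, Guntuboyina and Sen [11] extended these two classes to $[0,1]^d$ through entire monotonicity and Hardy–Krause variation. For an equally spaced lattice design, they proved that the least squares estimators (LSEs) have risk at most of order

$$n^{-2/3}(\log n)^{(2d-1)/3}. \tag{2}$$

They explain the exponent $2/3$ by viewing the constraints as smoothness conditions of order $d$.

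This explanation is tied to evenly spread designs, and it says little about classes built from other shapes. Apart from an intercept, a Hardy–Krause ball consists of $\ell_1$-bounded combinations of indicators of orthants. The general entropy bound for convex hulls [4] gives the rate $n^{-(d+1)/(2d+1)}$ for both orthants and half-spaces. That bound is sharp for half-spaces [27], but (2) shows that it is far from sharp for orthants.

We therefore ask: "Which property of a function class decides its rate of estimation when the design is arbitrary?" The quantity to be determined is

$$\mathfrak M_n(\mathcal F):=\sup_{x_1,\dots,x_n\in\mathcal X}\ \inf_{\hat f}\ \sup_{f^*\in\mathcal F}\mathcal R(\hat f,f^*). \tag{3}$$

We answer the question for all convex classes. Let $\operatorname{disc}_m$ be the combinatorial discrepancy of $\mathcal F$. It measures how well $m$ arbitrary points can be given signs $\pm1$ that nearly cancel against every function in the class. Let $\delta_m$ be the corresponding quantity when the signs are replaced by real weights of total absolute value one. Theorem 4.1 states that, with universal constants,

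$$\mathfrak M_n(\mathcal F)\asymp\max_{1\le m\le n}\min\Big\{\frac{\sigma^2m}{n},\ \delta_m^2\Big\}. \tag{4}$$

Theorem 2.2 states that

$$m\delta_m\le \operatorname{disc}_m\le C(\delta_1+\dots+\delta_m).$$

Hence discrepancy of order $m^\beta$, with $0<\beta<1$, is equivalent to risk of order $n^{-(2-2\beta)/(3-2\beta)}$. Polylogarithmic discrepancy is equivalent to risk at most $n^{-2/3}$ up to logarithms.

The equivalence is useful in both directions. Axis-parallel boxes have discrepancy $O((\log m)^{d-1/2})$ [22], and this yields exactly the bound (2), now for every design (Theorem 4.4). If only the mixed differences of order at most $k\ge2$ are required to be nonnegative, the rate is $n^{-2(k-1)/(2k+d-3)}$ up to logarithms (Theorem 4.5). Conversely, an entropy lower bound under Lebesgue measure forces the existence of point sets that are hard to colour. We use this to find the exact order of the discrepancy of Euclidean balls (Theorem 4.6). To our knowledge, that order was unknown even for discs in the plane.

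The closest earlier work is that of Rudelson and Vershynin [26]. They showed that uniform entropy and fat-shattering dimension are equivalent under a regularity assumption. For bounded classes in which $\delta_m$ decays like a power of $m$, the upper bound in (4) follows from their theorem by standard arguments. Without regularity, the bound of Mendelson and Vershynin [20] needs boundedness and loses a logarithm. Our main technical step is to show that every symmetric convex class has a section of small codimension to which the theorem of [26] applies.

The passage from local entropy to minimax risk is classical [8]; see [21] for convex sets and [23] for distribution-free bounds under entropy assumptions. Discrepancy has been used to bound the approximation error and entropy of shallow networks [15].

Section 2 defines the two discrepancies and compares them. Section 3 gives the entropy theorem, Section 4 the risk results, and Section 5 a discussion. The risk results are proved in Section 6, the results of Sections 2 and 3 in Section 7, and the technical lemmas in Section 8.

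## 2. Combinatorial and fractional discrepancy

Throughout, $\mathcal F$ is a nonempty convex set of real functions on $\mathcal X$, and

$$K:=\tfrac12(\mathcal F-\mathcal F).$$

Thus $K=\mathcal F$ when $\mathcal F$ is symmetric. For a finite $S\subseteq\mathcal X$, we write $P_SK\subseteq\mathbb R^S$ for the set of restrictions to $S$. The Euclidean norm is $|\cdot|$, and $\log_+=\max(\log,0)$.

The letters $c,C$ denote positive constants that may change from line to line. They are universal unless we say otherwise. For two sequences, $\asymp$ means that their ratio is bounded above and below by positive constants that do not depend on the index.

For $z\in\mathcal X^m$ and $a\in\mathbb R^m$, put $\|a\|_z:=\sup_{f\in K}\sum_i a_if(z_i)$.

**Definition 2.1.** The *combinatorial discrepancy* and the normalized *fractional discrepancy* of $\mathcal F$ are

$$\operatorname{disc}_m:=\sup_{k\le m,\ z\in\mathcal X^k}\ \min_{a\in\{-1,1\}^k}\|a\|_z,\qquad \delta_m:=\sup_{z\in\mathcal X^m}\ \inf_{\sum_i|a_i|=1}\|a\|_z .$$

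For a family $\mathcal A$ of sets, let $\mathcal F_{\mathcal A}$ consist of the finite sums $\sum_j\beta_j\mathbb I_{A_j}$ with $A_j\in\mathcal A$ and $\sum_j|\beta_j|\le1$. For this class, $\|a\|_z=\sup_{A\in\mathcal A}|\sum_{i:z_i\in A}a_i|$. So $\operatorname{disc}_m$ is the usual discrepancy function of $\mathcal A$ [17].

The function $\|\cdot\|_z$ is a support function, and $u\sum_i|a_i|$ is the support function of $[-u,u]^m$. The separation theorem therefore gives

$$\delta_m=\sup\big\{u\ge0:\ [-u,u]^S\subseteq P_SK\ \text{ for some }S\text{ with }\#S=m\big\}, \tag{5}$$

with $\delta_m=0$ if $\#\mathcal X<m$. In particular, $\infty\ge\delta_1\ge\delta_2\ge\cdots$, and $|f(x)-g(x)|\le2\delta_1$ for all $f,g\in\mathcal F$ and $x\in\mathcal X$. Shrinking $\mathcal F$ or $\mathcal X$ cannot increase $\delta_m$. We also use the counting function

$$v(u):=\#\{m:\delta_m>u\}.$$

Up to a constant factor in $u$, it is the fat-shattering dimension of $K$.

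The following result is proved in Section 7.2.

**Theorem 2.2.** *For every convex class and every $m\ge1$,*

$$m\delta_m\le\operatorname{disc}_m\le C\sum_{k=1}^m\delta_k .$$

The first inequality is immediate; compare Mendelson [19, Section 6]. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [10] proved a counterpart of the second, with a volumetric quantity in place of $\delta_k$. Our proof, like theirs, uses the partial colouring method of Rothvoss [25].

## 3. Metric entropy

For a probability measure $Q$, let $B_Q(f,r)$ be the closed $L^2(Q)$ ball with centre $f$ and radius $r$. Let $N(\epsilon,\mathcal G,Q)$ be the least number of such balls of radius $\epsilon$ needed to cover $\mathcal G$. The next result is proved in Section 7.1.

**Theorem 3.1.** *Let $\mathcal F$ be any convex class, and let $Q$ range over the finitely supported probability measures on $\mathcal X$.*

*(a) For every $Q$, every $f\in\mathcal F$ and every $r>0$, the set $\mathcal F\cap B_Q(f,r)$ can be covered by at most $\exp(Cv(cr))$ balls of radius $r/2$ centred in $\mathcal F$.*

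*(b) For every $\epsilon>0$,*

$$c\sum_{m\ge1}\log_+\frac{c\,\delta_m}{\epsilon}\ \le\ \sup_Q\log N(\epsilon,\mathcal F,Q)\ \le\ C\sum_{m\ge1}\log_+\frac{C\delta_m}{\epsilon}.$$

The sums in (b) are the familiar expression for the entropy of an ellipsoid with semi-axes $\delta_1,\delta_2,\dots$. For convex classes, (b) contains the $L^2$ entropy bounds of both [20] and [26]. Part (a) remains informative when $\mathcal F$ is unbounded.

Applying (a) repeatedly gives

$$\log N\big(2^{-J}r,\ \mathcal F\cap B_Q(f,r),\ Q\big)\le C\sum_{j=0}^{J-1}v(c2^{-j}r),\qquad J\ge1. \tag{6}$$

The proof starts from a set $S$ that maximizes $\lambda^{-\#S}\operatorname{vol}(P_SK)$, much as one chooses a D-optimal design or an Auerbach basis. Deleting points from $S$ does not increase this ratio, which forces $\#S\le Cv(c\lambda)$. Adding points does not increase it either. This forces the functions in $K$ that vanish on $S$ to satisfy the regularity assumption of [26].

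## 4. Risk results

### 4.1. Risk results for general convex classes

Our main theorem is proved in Section 6.2.

**Theorem 4.1.** *For every convex class $\mathcal F$, every $n\ge1$ and every $\sigma>0$,*

$$c\rho_n^2\le\mathfrak M_n(\mathcal F)\le C\rho_n^2,\qquad\text{where}\quad\rho_n^2:=\max_{1\le m\le n}\min\Big\{\frac{\sigma^2m}{n},\ \delta_m^2\Big\}.$$

For a linear space of dimension $D$, we have $\delta_m=\infty$ for $m\le D$ and $\delta_m=0$ afterwards. The theorem then returns $\sigma^2\min(D,n)/n$.

Convexity matters here. Functions with at most one nonzero value cannot shatter two points at any scale. Yet their minimax risk on $n$ distinct points is of order $\sigma^2(\log n)/n$.

The estimator behind Theorem 4.1 minimizes squared error over a net and uses $\sigma$. We next consider the ordinary LSE. Its vector of fitted values is the projection of $y$ onto the closure of $\{(f(x_i))_i:f\in\mathcal F\}$.

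**Theorem 4.2.** *For every convex class, every design and every $f^*\in\mathcal F$, the LSE satisfies*

$$\mathcal R(\hat f,f^*)\le C\min_{1\le m\le n}\Big\{\frac{\sigma^2m}{n}+\frac{\sigma}{\sqrt n}\sum_{m<k\le n}\frac{\delta_k}{\sqrt k}\Big\}.$$

Theorem 2.2 turns these results into statements about ordinary discrepancy.

**Corollary 4.3.** *Fix $\sigma>0$ and a uniformly bounded convex class $\mathcal F$.*

*(a) Let $0<\beta<1$ and $\gamma\in\mathbb R$. Then $\operatorname{disc}_m\asymp m^\beta(\log em)^\gamma$ if and only if*

$$\mathfrak M_n(\mathcal F)\asymp n^{-\frac{2-2\beta}{3-2\beta}}(\log en)^{\frac{2\gamma}{3-2\beta}} .$$

*If this holds with $\beta<1/2$, the LSE attains this rate uniformly over designs.*

*(b) $\mathfrak M_n(\mathcal F)=O(n^{-2/3}(\log en)^a)$ for some $a$ if and only if $\operatorname{disc}_m=O((\log em)^b)$ for some $b$.*

### 4.2. Risk results for Hardy–Krause variation and monotonicity

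Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $\mathcal O$ be the family of orthants $[\mathbf z,\mathbf 1]$. Write $\mathcal F_{\rm HK}(V)$ for the functions with Hardy–Krause variation, anchored at $\mathbf 0$, at most $V$. By [11, Section 3], this class has the same restrictions to finite sets as $\mathbb R+V\mathcal F_{\mathcal O}$. This is the only property of the variation that we need.

A *mixed difference of order $j$* is obtained by applying increments $f(\dots,b,\dots)-f(\dots,a,\dots)$, with $a<b$, in $j$ distinct coordinates. A function is *entirely monotone* if its mixed differences of orders $1,\dots,d$ are all nonnegative. Let $\mathcal F_{\rm EM}(V)$ consist of the entirely monotone members of $\mathcal F_{\rm HK}(V)$.

Nikolov [22] proved that any $m$ points $z_i\in\mathbb R^d$ have signs $a_i$ such that

$$\Big|\sum_{i:z_i\in R}a_i\Big|\le L_m:=C_d(\log em)^{d-1/2}\quad\text{for every axis-parallel box }R. \tag{7}$$

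**Theorem 4.4.** *Let $\mathcal F$ be $\mathcal F_{\rm HK}(V)$ or $\mathcal F_{\rm EM}(V)$, with $V>0$. For every design and every $f^*\in\mathcal F$, the LSE over $\mathcal F$ satisfies*

$$\mathcal R(\hat f,f^*)\le C_d\Big(\frac{\sigma^2V}{n}\Big)^{2/3}\Big(\log\Big(2+\frac{V\sqrt n}{\sigma}\Big)\Big)^{\frac{2d-1}{3}}+C_d\frac{\sigma^2}{n}. \tag{8}$$

*For fixed $d,V,\sigma$, we have $\mathfrak M_n(\mathcal F)\asymp n^{-2/3}(\log en)^{(2d-1)/3}$.*

Inequality (8) was proved in [11] for the lattice. For random designs with a bounded density, Bibaut and van der Laan [6] obtained the logarithmic exponent $4(d-1)/3$. The new point is that (8) holds for all designs. The matching lower bound rests on the solution of the Brownian sheet small ball problem by Bilyk, Neumayer and Ullrich [7].

The constraint $V$ cannot be dropped from the entirely monotone LSE. If the design points are pairwise incomparable, then $\mathbb I_{[x_i,\mathbf 1]}$ isolates $x_i$, and the unconstrained estimator interpolates the data.

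Next, let $\mathcal F_k^d$ be the class of functions $[0,1]^d\to[0,1]$ whose mixed differences of orders $1,\dots,k$ are nonnegative. The case $k=1$ is multivariate isotonic regression, $k=2$ adds supermodularity, and $k=d$ is entire monotonicity. For $k=1$, incomparable points give $\delta_m=1/2$ for all $m$, so $\mathfrak M_n$ does not tend to zero. Every $k\ge2$ gives a polynomial rate.

**Theorem 4.5.** *For $2\le k\le d$, the class $\mathcal F_k^d$ satisfies*

$$c_d\,m^{-\frac{k-1}{d-1}}\le\delta_m\le C_d\,m^{-\frac{k-1}{d-1}}(\log em)^{2d}.$$

*Consequently, for fixed $\sigma$, the risk $\mathfrak M_n(\mathcal F^d_k)$ has order $n^{-2(k-1)/(2k+d-3)}$ up to logarithmic factors.*

### 4.3. Risk and discrepancy for Euclidean balls

Let $d\ge2$. Suppose that any $t$ members of a family $\mathcal A$ divide $\mathcal X$ into $O(t^d)$ classes according to membership. Matoušek, Welzl and Wernisch [18] (see also [17, Chapter 5]) proved that then

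$$\operatorname{disc}_m=O\big(m^{1/2-1/(2d)}\sqrt{\log em}\big). \tag{9}$$

The hypothesis holds for balls in $\mathbb R^d$. More generally, it holds for semialgebraic sets in $\mathbb R^d$ of bounded description complexity.

The logarithm in (9) is necessary for certain algebraically constructed set systems [2]. It is unnecessary for half-spaces, whose discrepancy has order $m^{1/2-1/(2d)}$ [1, 16]. We show that it is necessary for balls.

**Theorem 4.6.** *Let $\mathcal B$ be the family of closed Euclidean balls in $\mathbb R^d$, $d\ge2$. For $\mathcal F_{\mathcal B}$,*

$$m\delta_m\asymp\operatorname{disc}_m\asymp m^{1/2-1/(2d)}\sqrt{\log em}.$$

*Consequently, for fixed $\sigma$,*

$$\mathfrak M_n(\mathcal F_{\mathcal B})\asymp n^{-\frac{d+1}{2d+1}}(\log en)^{\frac{d}{2d+1}},$$

*and the LSE attains this rate.*

The proof mixes the balls with random exponential weights and controls the mixture by a second moment calculation. This device comes from Gaussian multiplicative chaos [14], and a closely related calculation for rectangles is the main step in [7]. The logarithm appears because balls have $d+1$ parameters, one more than the dimension.

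## 5. On the origin of the rate $n^{-2/3}$

Both exponents in (2) have a combinatorial meaning. The exponent $2/3$ reflects the polylogarithmic discrepancy of boxes. The exponent $(2d-1)/3$ is two thirds of the exponent $d-\frac12$ in (7). Finding the discrepancy of boxes is Tusnády's problem; Wengiel [28] treats it together with the small ball problem.

Mixed smoothness is only one source of small discrepancy. Suppose that every point of an arbitrary domain lies in at most $t$ sets of $\mathcal A$. This holds for the leaves of $t$ fixed decision trees of any depth. Then $\operatorname{disc}_m\le2t$ [5], and Theorem 4.2 bounds the risk of the LSE over $\mathcal F_{\mathcal A}$ by $C(t\sigma^2/n)^{2/3}+C\sigma^2/n$.

The number of parameters of the sets does not decide the rate either. Orthants and half-spaces both have $d$ parameters, but their exponents differ. On the other hand, (9) and Theorem 4.2 show that no semialgebraic family of bounded complexity in $\mathbb R^d$ has a slower rate than balls. This includes the leaves of all oblique trees of a fixed depth.

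Our lower bounds concern the least favourable design, and a particular design can be much easier. For example, isotonic regression is consistent on a lattice [13]. We also make no claim about computing the net estimator.

## 6. Proofs of risk results

### 6.1. Preliminaries

Below, $g$ denotes a standard Gaussian vector. We use the following result in the form quoted in [11].

**Theorem 6.1** (Chatterjee [9]). *Let $\Theta\subseteq\mathbb R^n$ be closed and convex, let $\theta^*\in\Theta$, and let $\hat\theta$ be the projection of $\theta^*+\sigma g$ onto $\Theta$. If $t>0$ satisfies*

$$\sigma\,\mathbb E\sup\{\langle g,\theta-\theta^*\rangle:\theta\in\Theta,\ |\theta-\theta^*|\le t\}\le t^2/2,$$

*then $\mathbb E|\hat\theta-\theta^*|^2\le C(t^2+\sigma^2)$.*

The next two lemmas are consequences of Theorem 3.1. They are proved in Section 8.

**Lemma 6.2.** *Let $\Theta=\{(f(x_i))_{i\le n}:f\in\mathcal F\}$ and $\theta^*\in\Theta$. For all $t>0$ and $0\le m\le n$,*

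$$\mathbb E\sup\{\langle g,\theta-\theta^*\rangle:\theta\in\Theta,\ |\theta-\theta^*|\le t\}\le C\Big(t\sqrt m+\sqrt n\sum_{m<k\le n}\frac{\delta_k}{\sqrt k}\Big).$$

**Lemma 6.3.** *Let $\epsilon_m=m^{-a}(\log em)^b$ with $0<a\le1$ and $b\ge0$. Let $Q$ be any probability measure with $\mathcal F\subseteq L^2(Q)$. Suppose that, for some $A\ge1$, we have $\delta_m\le A\epsilon_m$ for all $m$ and $\log N(\epsilon_m/A,\mathcal F,Q)\ge m/A$ for all large $m$. Then $\delta_m\asymp\epsilon_m$.*

Finally, since $\delta_m$ is nonincreasing,

$$\min\{\sigma^2m/n,\ \delta_m^2\}\le\rho_n^2\le\max\{\sigma^2m/n,\ \delta_m^2\}\qquad(1\le m\le n). \tag{10}$$

### 6.2. Proof of Theorem 4.1

**Upper bound.** Fix a design and let $Q$ be its empirical measure, with norm $\|\cdot\|_Q$. Put $D=n\rho_n^2/\sigma^2$. If $D<1$, then $\delta_1\le\rho_n$, and any fixed element of $\mathcal F$ has risk at most $4\rho_n^2$. So assume $D\ge1$.

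Every $m\le n$ with $\delta_m>\rho_n$ satisfies $m\le D$. After restricting $\mathcal F$ to the design points, we therefore have $v(\rho_n)\le D$.

Let $\epsilon=A\rho_n$, where $A$ is a large universal constant. Let $\mathcal N\subseteq\mathcal F$ be a maximal set whose pairwise distances exceed $\epsilon$. It has finitely many points in each ball, so there is a least squares estimator $\tilde f$ over $\mathcal N$. Choose $f_0\in\mathcal N$ with $\|f_0-f^*\|_Q\le\epsilon$.

Let $f\in\mathcal N$ have $\|f-f_0\|_Q=r\ge4\epsilon$. If $f$ fits the data at least as well as $f_0$, then the component of the noise along the unit vector $(f-f_0)/r$ is at least $r/2-\epsilon\ge r/4$. That component has variance $\sigma^2/n$, so this event has probability at most $\exp(-nr^2/(32\sigma^2))$.

By (6), at most $\exp(C(j+2)D)$ points of $\mathcal N$ lie within $2^{j+1}\epsilon$ of $f_0$. Hence, for $j\ge2$ and $A$ large enough,

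$$\mathbb P\big(2^j\epsilon<\|\tilde f-f_0\|_Q\le2^{j+1}\epsilon\big)\le\exp\big(C(j+2)D-A^24^jD/32\big)\le e^{-4^j}.$$

Summing over $j$ gives $\mathcal R(\tilde f,f^*)\le C\epsilon^2$.

**Lower bound.** Fix $m\le n$ and $0<u<\min\{\delta_m,\sigma\sqrt{m/n}\}$. It suffices to show that $\mathfrak M_n(\mathcal F)\ge cu^2$.

By (5), there is an $m$-point set $S$ with $U:=[-u,u]^S\subseteq P_SK$. Only finitely many functions are needed to represent the vertices of $U$. So there is a polytope $F\subseteq P_S\mathcal F$ with $U\subseteq\frac12(F-F)$.

The set $F+U$ lies in a translate of $\frac32(F-F)$. The Rogers–Shephard inequality $\operatorname{vol}(F-F)\le4^m\operatorname{vol}F$ [24] therefore gives $\operatorname{vol}(F+U)\le6^m\operatorname{vol}F$. Since

$$\int_{F+U}\operatorname{vol}\big(F\cap(w+U)\big)\,dw=\operatorname{vol}F\cdot\operatorname{vol}U,$$

some set $G=F\cap(w+U)$ has volume at least $(u/3)^m$.

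Spread the $n$ design points as evenly as possible over $S$, so that each point of $S$ is used at least $n/(2m)$ times. Let $\theta=P_Sf^*$ be uniform on $G$. Comparing with the law of the data under the mean vector $w$ bounds the mutual information:

$$I(\theta;y)\le \frac{nu^2}{2\sigma^2}\le\frac m2 .$$

So the conditional differential entropy of $\theta$ given $y$ is at least $m\log(u/3)-m/2$. The Gaussian law maximizes entropy for a given second moment. Every estimator $\hat\theta$ therefore satisfies

$$\frac m2\log\Big(\frac{2\pi e}{m}\,\mathbb E|\hat\theta-\theta|^2\Big)\ge m\log\frac u3-\frac m2 .$$

The Bayes risk is at least $\mathbb E|\hat\theta-\theta|^2/(2m)\ge u^2/(36\pi e^2)$. ∎

### 6.3. Proofs of Theorem 4.2 and Corollary 4.3

By Lemma 6.2, the condition of Theorem 6.1 holds with

$$t^2=C\Big(\sigma^2m+\sigma\sqrt n\sum_{m<k\le n}\delta_k/\sqrt k\Big).$$

Dividing by $n$ proves Theorem 4.2.

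For the corollary, constants may depend on $\mathcal F,\sigma,\beta,\gamma$. Put $\epsilon_m=m^{\beta-1}(\log em)^\gamma$. We show that each condition in (a) is equivalent to $\delta_m\asymp\epsilon_m$.

Since $\sum_{k\le m}\epsilon_k\asymp m\epsilon_m$, Theorem 2.2 shows that $\delta_m\asymp\epsilon_m$ implies $\operatorname{disc}_m\asymp m\epsilon_m$. Conversely, assume the latter. Then $\delta_m\le C\epsilon_m$, and for every integer $A\ge1$,

$$cAm\,\epsilon_{Am}\le\operatorname{disc}_{Am}\le Cm\epsilon_m+CAm\,\delta_m ,$$

with $c,C$ independent of $A$. As $A\epsilon_{Am}/\epsilon_m\to A^\beta$, a large fixed $A$ gives $\delta_m\ge c'\epsilon_m$.

Now let $m_n=\lceil(n(\log en)^{2\gamma})^{1/(3-2\beta)}\rceil$. Then $m_n=o(n)$, and $m_n/n\asymp\epsilon_{m_n}^2$ is the stated rate. If $\delta_m\asymp\epsilon_m$, then (10) gives $\rho_n^2\asymp m_n/n$.

Conversely, suppose that $\rho_n^2\asymp m_n/n$. For a large fixed $A$ and all large $n$, the two sides of (10) give

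$$\delta_{Am_n}\le\rho_n\le\delta_{\lfloor m_n/A\rfloor}.$$

Since $m_n\to\infty$ and $m_{n+1}/m_n\to1$, monotonicity yields $\delta_m\asymp\epsilon_m$.

If $\beta<1/2$, then $\sum_{k>m}\epsilon_k/\sqrt k\asymp\sqrt m\,\epsilon_m$. Theorem 4.2 with $m=m_n$ then completes (a).

For (b), the same use of (10) with $\beta=0$ shows that the risk condition is equivalent to $m\delta_m$ being at most polylogarithmic. By Theorem 2.2, this holds exactly when $\operatorname{disc}_m$ is at most polylogarithmic. ∎

### 6.4. Proof of Theorem 4.4

Given $m$ points, take signs satisfying (7) and subtract their mean. The resulting weights sum to zero and have total absolute value at least $m-L_m$. Their sum over any orthant is at most $2L_m$ in absolute value. Also, $\delta_2\le V/2$, as the weights $(\frac12,-\frac12)$ show. Hence both classes satisfy

$$\delta_m\le C_dV\,m^{-1}(\log em)^{d-1/2},\qquad m\ge2 .$$

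Theorem 4.2 bounds the risk by

$$C_d\Big(\frac{\sigma^2m}{n}+\frac{\sigma V(\log em)^{d-1/2}}{\sqrt{nm}}\Big).$$

This bound is also valid for $m>n$, because the risk is always at most $C\sigma^2$. Put $q=V\sqrt n/\sigma$. The choice $m=\lceil q^{2/3}(\log(2+q))^{(2d-1)/3}\rceil$ gives (8).

For the lower bound, consider the operator $T:L^2[0,1]^d\to C[0,1]^d$ given by $Tf(\mathbf t)=\int_{[\mathbf 0,\mathbf t]}f$. By [7, Theorem 1.2], its entropy numbers have order $m^{-1}(\log em)^{d-1/2}$. For an operator on a Hilbert space, the entropy numbers of the operator and of its adjoint agree up to constant factors in value and in index [3].

After reflecting the cube, the image of the unit ball under $T^*$ has the same $L^2$ closure as $\mathcal F_{\mathcal O}$. Lemma 6.3 and (7) now give $\delta_m(\mathcal F_{\mathcal O})\asymp m^{-1}(\log em)^{d-1/2}$. For both classes in the theorem, $K$ contains $\frac V2\mathcal F_{\mathcal O}$. Theorem 4.1 finishes the proof. ∎

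### 6.5. Proof of Theorem 4.5

Constants in this proof depend on $d$. Put $p=(d-1)/(k-1)$.

**Upper bound.** Given $m$ points, relabel the distinct values of their $j$th coordinates as $1,\dots,m_j$ in increasing order. Extend $f\in\mathcal F_k^d$ by zero to grid points having a coordinate $0$. Since $f\ge0$, the mixed differences of order at most $k$ remain nonnegative.

For $R=\prod_j(a_j,b_j]$, let $\Delta(f;R)$ be the corresponding mixed difference of order $d$. The next lemma is proved in Section 8.

**Lemma 6.4.** *For each $j$, let $\mathcal I_j$ be a family of disjoint intervals $(a,b]\subseteq(0,m_j]$ with integer endpoints. Then $\sum_R|\Delta(f;R)|^p\le2^{dp}$, where $R$ runs over the products $I_1\times\dots\times I_d$ with $I_j\in\mathcal I_j$.*

Call $I=(a,a+2^r]$ an interval of level $r$ if $a$ is a multiple of $2^{r+1}$. Put $I^+=[a+2^r,a+2^{r+1})$. Binary expansion writes $(0,x]$ as the disjoint union of those $I$ for which $x\in I^+$. Taking products,

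$$f(x)=\Delta\Big(f;\prod_j(0,x_j]\Big)=\sum_{\mathbf r}\ \sum_{R\text{ of level }\mathbf r}\Delta(f;R)\,\mathbb I_{R^+}(x).$$

There are at most $(1+\log_2m)^d$ levels $\mathbf r$. Within one level the boxes $R^+$ are disjoint, so at most $m$ of them contain one of our points. For the signs in (7), Hölder's inequality and Lemma 6.4 give

$$\Big|\sum_ia_if(z_i)\Big|\le(1+\log_2m)^d\,2^d\,m^{1-1/p}L_m .$$

This holds for all $f\in\mathcal F_k^d$. Dividing by $m$ gives the upper bound.

**Lower bound.** Let $h=cm^{-1/(d-1)}$. Choose $m$ points $z_i$ of the cube on the hyperplane $\sum_jx_j=d/2$, at pairwise $\ell_\infty$ distance at least $h$. Put

$$G(t)=h^{-1}\int_{-dh}^{dh}(t-s)_+^{k-1}\,ds .$$

For $0\le j\le k$, we have $G^{(j)}\ge0$ almost everywhere, and $G^{(j)}(t)\ge ch^{k-1-j}$ when $|t|\le dh/2$. Also, $G\le C$ on $[-d,d]$.

Fix a smooth $\phi$ supported in $(-\frac12,\frac12)^d$ with $\phi(0)=1$. For a small constant $\eta>0$ and any $w\in[-1,1]^m$, consider

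$$G\Big(\sum_jx_j-\frac d2\Big)+\eta h^{k-1}\sum_iw_i\,\phi\Big(\frac{x-z_i}{h}\Big).$$

The bumps have disjoint supports inside $\{|\sum_jx_j-d/2|\le dh/2\}$. So this function and its mixed derivatives up to order $k$ are nonnegative. After division by a constant, it lies in $\mathcal F^d_k$. By (5), $\delta_m\ge ch^{k-1}\ge cm^{-1/p}$.

The statement about the risk follows from Theorem 4.1. ∎

### 6.6. Proof of Theorem 4.6

Constants in this proof depend on $d$. Put $\epsilon_m=m^{-1/2-1/(2d)}\sqrt{\log em}$. By (9), $\delta_m\le\operatorname{disc}_m/m\le C\epsilon_m$. Let $Q$ be Lebesgue measure on $[0,1]^d$. By Lemma 6.3 and Corollary 4.3, it suffices to prove

$$\log N(c\epsilon_M,\mathcal F_{\mathcal B},Q)\ge cM \tag{11}$$

for $M=h^{-d}$, where $1/h$ is any large integer. Monotonicity then extends (11) to all large $M$.

Let $\omega=(z,s)$ be uniform on $[\frac38,\frac58]^d\times[\frac18,\frac14]$. Let $B_\omega$ be the ball with centre $z$ and radius $s$. The geometric input is the following lemma, proved in Section 8.

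**Lemma 6.5.** *There are orthonormal $\psi_1,\dots,\psi_M\in L^2(Q)$ and a constant $C_0$ such that the vectors $b_\omega=(C_0h)^{-1/2}\big(\int_{B_\omega}\psi_j\big)_{j\le M}$ satisfy:*

*(i) $|\langle b_\omega,b_{\omega'}\rangle|\le\min\{1,(h/|\omega-\omega'|)^{1/2}\}$ for all $\omega,\omega'$;*

*(ii) $\mathbb E_\omega|b_\omega|^2\ge c$;*

*(iii) $\mathbb E_\omega\langle b_\omega,w\rangle^2\le C|w|^2/M$ for all $w\in\mathbb R^M$.*

Let $\tau=\frac12\log(1/h)$, and let $\kappa=\langle b_\omega,b_{\omega'}\rangle$ for independent $\omega,\omega'$. By (iii), $\mathbb E\kappa^2\le C/M$. By (i), $|\kappa|>1/\tau$ implies $|\omega-\omega'|<h\tau^2$. The parameter space has dimension $d+1$, so

$$\mathbb E\,\kappa^2e^{\tau|\kappa|}\le e\,\mathbb E\kappa^2+Ce^\tau(h\tau^2)^{d+1}\le\frac CM. \tag{12}$$

For a standard Gaussian $g\in\mathbb R^M$, define

$$p_g(\omega)=e^{-\tau|b_\omega|^2/2}\sinh\big(\sqrt\tau\,\langle g,b_\omega\rangle\big),\qquad A_g=\mathbb E_\omega\big[p_g(\omega)\,b_\omega\big].$$

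Gaussian integration gives

$$\mathbb E_g|p_g(\omega)|\le1,\qquad \mathbb E_g\big[\langle g,b_\omega\rangle p_g(\omega)\big]=\sqrt\tau\,|b_\omega|^2,\qquad \mathbb E_g\big[p_g(\omega)p_g(\omega')\big]=\sinh(\tau\kappa).$$

Put $r=\sqrt{\tau/M}$. From (ii) and (12),

$$\mathbb E\langle g,A_g\rangle\ge c\sqrt\tau,\qquad\mathbb E|A_g|^2=\mathbb E\big[\kappa\sinh(\tau\kappa)\big]\le\tau\,\mathbb E\,\kappa^2e^{\tau|\kappa|}\le Cr^2 .$$

Let $\Gamma$ be the closed convex hull of the vectors $\pm b_\omega$, and define

$$W(g)=\max\{\langle g,w\rangle:w\in\Gamma,\ |w|\le r\},\qquad Z_g=\mathbb E_\omega|p_g(\omega)|+|A_g|/r .$$

Then $\langle g,A_g\rangle\le Z_gW(g)$ and $\mathbb EZ_g\le C$. Split according to whether $Z_g\le\Lambda$. Hölder's and Markov's inequalities give

$$c\sqrt\tau\le\Lambda\,\mathbb EW+(\mathbb E|A_g|^2)^{1/2}(\mathbb E|g|^4)^{1/4}\,\mathbb P(Z_g>\Lambda)^{1/4}\le\Lambda\,\mathbb EW+C\sqrt\tau\,\Lambda^{-1/4}.$$

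Taking $\Lambda$ to be a large constant yields $\mathbb EW\ge c_1r\sqrt M$ for some $c_1>0$.

Suppose that $N$ balls of radius $c_1r/4$ cover $\Gamma$. Then $\{w\in\Gamma:|w|\le r\}$ is covered by at most $N$ balls of radius $c_1r/2$ centred in that set. Therefore

$$\mathbb EW\le\tfrac12c_1r\sqrt M+r\sqrt{2\log N},$$

and so $\log N\ge c_1^2M/8$.

The map $f\mapsto(\int f\psi_j\,dQ)_j$ is a contraction, and the closure of the image of $\mathcal F_{\mathcal B}$ contains $\sqrt{C_0h}\,\Gamma$. Since $\sqrt h\,r\asymp\epsilon_M$, this proves (11). ∎

## 7. Proofs of results from Sections 2 and 3

### 7.1. Proof of Theorem 3.1

A finite set $T$ is *$u$-shattered* by a class $\mathcal G$ if there is $\ell\in\mathbb R^T$ with the following property. For each $T'\subseteq T$, some $f\in\mathcal G$ has $f\ge\ell+u$ on $T'$ and $f\le\ell$ on $T\setminus T'$. If $\mathcal G$ is convex, separation shows that $P_T\mathcal G$ then contains the cube $\ell+[0,u]^T$.

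We use the following form of [26, Theorem 1.3]; see Section 5 of that paper.

**Theorem 7.1** (Rudelson and Vershynin). *There is a universal $C_1\ge1$ with the following property. Let $u,w>0$, and suppose that for every $x\ge1$, each set that is $xu$-shattered by $\mathcal G$ has at most $w/x$ points. Then $\log N(C_1u,\mathcal G,Q)\le C_1w$ for every finitely supported $Q$.*

We also need three facts about volume. Volumes are taken in the indicated coordinate space, and the volume in $\mathbb R^\varnothing$ is $1$.

First, if $Q$ is uniform on $s$ points, an $L^2(Q)$ ball of radius $\epsilon$ has volume at most $(\sqrt{2\pi e}\,\epsilon)^s\le(5\epsilon)^s$.

Second, let $S,T$ be disjoint sets of sizes $s,t$, and let $L\subseteq\mathbb R^{S\cup T}$ be compact, convex and symmetric. Then

$$\binom{s+t}{t}^{-1}\operatorname{vol}(P_SL)\operatorname{vol}(L\cap\mathbb R^T)\le\operatorname{vol}L\le\operatorname{vol}(P_SL)\operatorname{vol}(L\cap\mathbb R^T). \tag{13}$$

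The right inequality holds because the central section is the largest. The left one is due to Rogers and Shephard. The section over a point $y$ of gauge $\|y\|$ in $P_SL$ contains a translate of $(1-\|y\|)(L\cap\mathbb R^T)$, and integrating over $y$ gives the bound.

The third fact is proved in Section 8.

**Lemma 7.2.** *Let $L\subseteq\mathbb R^S$ be compact, convex and symmetric. If $\operatorname{vol}(L\cap\mathbb R^T)\ge1$ for every $T\subseteq S$, then $\operatorname{vol}(L\cap[-\frac12,\frac12]^S)\ge2^{-\#S}$.*

The next proposition is the main step.

**Proposition 7.3.** *Let $\mathcal X$ be finite, let $K\subseteq\mathbb R^{\mathcal X}$ be compact, convex and symmetric, and let $\lambda>0$. Let $S$ maximize $\lambda^{-\#S}\operatorname{vol}(P_SK)$ over all subsets of $\mathcal X$, and put $s=\#S$. Then:*

*(i) $s\le Cv(c\lambda)$;*

*(ii) $\log N(r/6,\ K\cap B_Q(0,r),\ Q)\le Cs$ for every $Q$ and every $r\ge C\lambda$;*

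*(iii) $v(C\lambda)\le Cs$.*

*Proof.* By scaling, take $\lambda=1$. Comparison with the empty set gives $\operatorname{vol}(P_SK)\ge1$.

(i) Assume $s\ge1$ and put $L=P_SK$. For $T\subseteq S$, (13) and maximality give

$$\operatorname{vol}L\le\operatorname{vol}(P_{S\setminus T}K)\operatorname{vol}(L\cap\mathbb R^T)\le\operatorname{vol}L\cdot\operatorname{vol}(L\cap\mathbb R^T).$$

By Lemma 7.2, the set $L'=L\cap[-\frac12,\frac12]^S$ has volume at least $2^{-s}$. Hence $N(1/30,L',Q)\ge3^s$ when $Q$ is uniform on $S$.

Let $u=1/(30C_1)$, and let $v_0$ be the largest size of a set that is $u$-shattered by $L'$. No nonempty set is shattered by $L'$ at a scale greater than $1$. So Theorem 7.1 applies with any $w>v_0/u$, and it gives $s\le Cv_0$.

If $T$ is $u$-shattered by $L'$, symmetry and convexity give $[-u/2,u/2]^T\subseteq P_TK$. Thus $v_0\le v(u/3)$, which proves (i).

(ii) Let $K_0=\{f\in K:f=0\text{ on }S\}$. For $T$ disjoint from $S$ with $\#T=t\ge1$, we have $P_{S\cup T}K\cap\mathbb R^T=P_TK_0$. By (13) and maximality,

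$$\operatorname{vol}(P_TK_0)\le\binom{s+t}{t}\frac{\operatorname{vol}(P_{S\cup T}K)}{\operatorname{vol}(P_SK)}\le\binom{s+t}{t}\le\Big(\frac{e(s+t)}{t}\Big)^t .$$

Suppose that a nonempty $T$ is $6x$-shattered by $K_0$, with $x\ge1$. Then $T$ is disjoint from $S$ and $\operatorname{vol}(P_TK_0)\ge(6x)^t$. Hence $6x\le e(1+s/t)$, which implies $t\le s/x$. Theorem 7.1, applied with any $w>s$, gives

$$\log N(6C_1,K_0,Q)\le C_1s .$$

Now let $H=K\cap B_Q(0,r)$. By the usual volume argument, the symmetric convex set $P_SH$ is covered by at most $25^s$ translates $P_Sf_j+\frac1{12}P_SH$ with $f_j\in H$.

So for each $f\in H$, there are an index $j$ and an $f'\in\frac1{12}H$ such that $f-f_j-f'$ vanishes on $S$. This function belongs to $3K_0$. Consequently,

$$N(r/12+18C_1,\ H,\ Q)\le25^se^{C_1s}.$$

This proves (ii) for $r\ge216C_1$.

(iii) Let $r=216C_1$, and suppose that $[-r,r]^T\subseteq P_TK$. Take $Q$ uniform on $T$. Then $P_T(K\cap B_Q(0,r))$ contains this cube. By volume, the covering number in (ii) is at least $(12/5)^{\#T}$. So $\#T\le Cs$. ∎

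**Part (a).** We have

$$\big(\mathcal F\cap B_Q(f,r)\big)-f\subseteq2\big(K\cap B_Q(0,r/2)\big).$$

Consider a finite subset $\{f_j\}$ of $\mathcal F\cap B_Q(f,r)$ whose pairwise distances exceed $r/2$. Restrict to the support of $Q$, and let $K'\subseteq K$ be the convex hull of the functions $\pm(f_j-f)/2$.

Apply Proposition 7.3(i) and (ii) to $K'$, with radius $r/2$ and with $\lambda$ a small constant multiple of $r$. The subset then has at most $\exp(Cv(cr))$ elements. A maximal such subset provides the required cover.

**Part (b), upper bound.** We may assume $\delta_1<\infty$. Then $\mathcal F$ is contained in $B_Q(f,2^J\epsilon)$ for large $J$, and (6) gives

$$\log N(\epsilon,\mathcal F,Q)\le C\sum_{j\ge1}v(c2^j\epsilon)=C\sum_m\#\{j\ge1:c2^j\epsilon<\delta_m\}\le C\sum_m\log_+\frac{\delta_m}{c\epsilon}.$$

**Part (b), lower bound.** Since $N(\epsilon,K,Q)\le N(\epsilon,\mathcal F,Q)^2$, it suffices to treat $K$. By (5), any finite number of the $\delta_m$ can be approximated from below using finitely many points and finitely many functions. So we may assume that $\mathcal X$ is finite and that $K$ is a symmetric polytope. Define

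$$\Phi(\lambda)=\max_S\big\{\log\operatorname{vol}(P_SK)-\#S\log\lambda\big\}.$$

This function is piecewise affine in $\log\lambda$ and vanishes for large $\lambda$. Away from its breakpoints, its slope is $-s(\lambda)$, where $s(\lambda)$ is the size of a maximizer. By Proposition 7.3(iii),

$$\Phi(\lambda)=\int_\lambda^\infty s(u)\frac{du}u\ge c\int_\lambda^\infty v(Cu)\frac{du}u=c\sum_m\log_+\frac{\delta_m}{C\lambda}.$$

Take $\lambda=5\epsilon$. If $\Phi(\lambda)=0$, there is nothing to prove. Otherwise, let $Q$ be uniform on a maximizer. Comparing volumes gives $\log N(\epsilon,K,Q)\ge\Phi(5\epsilon)$. ∎

### 7.2. Proof of Theorem 2.2

Dividing a sign vector by $m$ proves the first inequality.

For the second, assume $\delta_1<\infty$. Pairs of equal points can be given opposite signs, so we may assume that the points are distinct. We write $\|a\|$ for $\|a\|_z$.

We claim that there are universal $\alpha\in(0,\frac12)$ and $M_0$ with the following property. Let $M\ge M_0$ points be given, together with $w\in[-1,1]^M$ and $\delta>\delta_{\lceil\alpha M\rceil}$. Then there is a vector $a$ with $\|a\|\le CM\delta$ such that $w+a$ lies in $[-1,1]^M$ and has more than $\alpha M$ coordinates equal to $\pm1$.

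To prove the claim, put $t=\delta\sqrt{M/\alpha}$. Let $\mathcal T$ consist of the sets of points that omit at most $\alpha M$ of the $M$ points. Then $\log\#\mathcal T\le\alpha M\log(e/\alpha)$. For $T\in\mathcal T$, define

$$W_T(g)=\sup\{\langle g_T,\theta\rangle:\theta\in P_TK,\ |\theta|\le t\}=\min_{a\in\mathbb R^T}\big\{\|a\|+t|g_T-a|\big\}.$$

The equality is the formula for the support function of an intersection.

Lemma 6.2, applied to $K$ with $m=\lceil\alpha M\rceil-1$, gives $\mathbb EW_T\le Ct\sqrt{\alpha M}$. Moreover, $W_T$ is $t$-Lipschitz. Gaussian concentration therefore yields

$$\mathbb E\max_{T\in\mathcal T}W_T\le\eta t\sqrt M,\qquad\mathbb E\max_{T\in\mathcal T}|g_{T^c}|\le\eta\sqrt M,\qquad\eta:=C\sqrt{\alpha\log(e/\alpha)} .$$

With probability at least $1/2$, both maxima are at most four times these bounds. On that event, each $T\in\mathcal T$ supports a vector $a^T$ with

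$$\|a^T\|\le4\eta t\sqrt M,\qquad|g-a^T|\le8\eta\sqrt M .$$

By the law of large numbers, there are universal $c_0>0$ and $M_0$ such that $\operatorname{dist}(g,[-2,2]^M)>c_0\sqrt M$ with probability greater than $1/2$ whenever $M\ge M_0$. Choose $\alpha$ so small that $8\eta\le c_0$, and fix a $g$ in both events.

Let $a$ be the nearest point to $g$ subject to

$$\|a\|\le4\eta t\sqrt M,\qquad w+a\in[-1,1]^M .$$

Put $T=\{i:|w_i+a_i|<1\}$, and suppose that $T\in\mathcal T$. Then $a^T$ is strictly closer to $g$ than $a$ is, because $a\in[-2,2]^M$. The vector $a^T$ also satisfies the norm constraint and all the box constraints outside $T$. So a small step from $a$ towards $a^T$ is feasible and decreases the distance to $g$. This contradiction proves the claim.

Start from $w=0$ and apply the claim repeatedly to the coordinates not yet equal to $\pm1$. Their numbers $M_1>M_2>\cdots$ satisfy $M_j-M_{j+1}\ge\alpha M_j$. When fewer than $M_0$ remain, round each to a nearest sign, at total cost at most $M_0\delta_1$. Letting each $\delta$ decrease to its bound, we obtain

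$$\operatorname{disc}_m\le C\delta_1+C\sum_j(M_j-M_{j+1})\,\delta_{\lceil\alpha M_j\rceil}\le C\sum_{k\le m}\delta_{\lceil\alpha k\rceil}\le C\sum_{k\le m}\delta_k .\qquad∎$$

## 8. Proofs of technical lemmas

### 8.1. Proof of Lemma 6.2

Restrict $\mathcal F$ to the design points, so that $v\le n$, and put $r=t/\sqrt n$. By Dudley's bound and (6), the expectation is at most

$$C\sqrt n\sum_{J\ge1}2^{-J}r\sum_{0\le j<J}\sqrt{v(c2^{-j}r)}\le C\sqrt n\int_0^r\sqrt{v(cu)}\,du .$$

Since $\sqrt v\le\sum_{k\le v}k^{-1/2}$, the integral is at most $\sum_{k\le n}k^{-1/2}\min\{r,\delta_k/c\}$. Bound the minimum by $r$ for $k\le m$ and by $\delta_k/c$ for $k>m$. ∎

### 8.2. Proof of Lemma 6.3

Consider a finite set whose pairwise $L^2(Q)$ distances exceed $\epsilon$. By the law of large numbers, it has the same property under some empirical measure. So Theorem 3.1(b) gives, for some $A'\ge1$ and all large $m$,

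$$\sum_k\log_+(A'\delta_k/\epsilon_m)\ge m/A' .$$

For $k\le m$, we have $\delta_k/\epsilon_m\le Am/k$. The terms with $k\le\alpha m$ therefore sum to at most $\alpha m\log(eAA'/\alpha)$. For a small fixed $\alpha$, this is less than $m/A'$. Hence some $k>\alpha m$ has $\delta_k>\epsilon_m/A'$, and monotonicity of $\delta_k$ gives the result. ∎

### 8.3. Proof of Lemma 6.4

Put

$$b(I_1,\dots,I_{d-1})=\sum_{I_d\in\mathcal I_d}|\Delta(f;I_1\times\dots\times I_d)|.$$

Let $T\subseteq\{1,\dots,d-1\}$ have $k-1$ elements. Let $\alpha_T$ be the mixed difference of $f$ over $(I_j)_{j\in T}$, with every other coordinate $j$ set to $m_j$. These differences are nonnegative and additive. Their sum over $(I_j)_{j\in T}$ is therefore at most $f(m_1,\dots,m_d)\le1$.

Each $\Delta(f;R)$ is a signed sum of $2^{d-k}$ nonnegative differences in the coordinates $T\cup\{d\}$. Summing one of these over $I_d$ gives at most the difference in the coordinates $T$ evaluated at $x_d=m_d$. A difference of order $k-1$ is nondecreasing in each remaining coordinate, so this is at most $\alpha_T$. Thus $b\le2^d\alpha_T$ for every $T$.

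Each of the first $d-1$ coordinates lies in exactly $q=\binom{d-2}{k-2}$ of the sets $T$. There are $\binom{d-1}{k-1}=pq$ such sets. The generalized Loomis–Whitney inequality [12] states that

$$\sum_{I_1,\dots,I_{d-1}}\ \prod_T\alpha_T^{1/q}\le\prod_T\Big(\sum_{(I_j)_{j\in T}}\alpha_T\Big)^{1/q}\le1 .$$

Since $p\ge1$, we conclude that

$$\sum_R|\Delta(f;R)|^p\le\sum b^p\le2^{dp}\sum\prod_T\alpha_T^{1/q}\le2^{dp}.\qquad∎$$

### 8.4. Proof of Lemma 6.5

Constants in this proof depend on $d$. Take a nonzero smooth radial function $\phi$ supported in $\{|x|<1/2\}$. Normalize it so that its iterated Laplacian $\psi=(\nabla^2)^d\phi$ has $L^2$ norm one.

Divide $[0,1]^d$ into $M$ cubes of side $h$ with centres $u_j$. Put $\psi_j(x)=h^{-d/2}\psi((x-u_j)/h)$, and define $\phi_j$ in the same way. The $\psi_j$ are orthonormal.

Write $a_{\omega j}=\int_{B_\omega}\psi_j$. Then $|a_{\omega j}|\le h^{d/2}$. Since $\int\psi=0$, we have $a_{\omega j}=0$ unless the sphere $\partial B_\omega$ meets the $j$th cube.

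(i) It follows that $|\langle a_\omega,a_{\omega'}\rangle|$ is at most the volume of

$$E=\big\{x:\ \big||x-z|-s\big|\le\sqrt d\,h,\ \ \big||x-z'|-s'\big|\le\sqrt d\,h\big\}.$$

This volume is always at most $Ch$.

Now suppose that $E\neq\varnothing$ and $D:=|\omega-\omega'|\ge4\sqrt d\,h$. Then $|s-s'|\le|z-z'|+2\sqrt d\,h$, so $|z-z'|\ge D/4$. On $E$, the affine function $|x-z|^2-|x-z'|^2$ equals $s^2-s'^2+O(h)$. Hence $E$ lies in a slab of width $Ch/D$.

A slab of width $\ell$ meets a sphere of radius comparable to one in area at most $C\sqrt\ell$. Integrating over the radii $|x-z|$ gives $\operatorname{vol}E\le Ch\sqrt{h/D}$. A large enough $C_0$ proves (i).

(ii) The function $H(t)=\int_{\{x_1\le t\}}\psi$ is continuous and not identically zero. Indeed, otherwise the radial function $\hat\psi$ would vanish on an axis, and hence everywhere. So $|H|\ge c$ on some interval $I$.

Fix $z$. At least $cM$ of the centres satisfy $0.15\le|u_j-z|\le0.22$. For each of them, the number $t_j=(s-|u_j-z|)/h$ lies in $I$ with probability at least $ch$.

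On that event, replacing the sphere by its tangent plane gives $a_{\omega j}=h^{d/2}(H(t_j)+O(h))$. Therefore $\mathbb E_\omega|a_\omega|^2\ge cM\cdot h\cdot h^d=ch$.

(iii) Let $F=\sum_jw_j\psi_j$ and $G=\sum_jw_j\phi_j$. Then $\|F\|_2=|w|$, $\|G\|_2\le C|w|$, and $|\hat F(\zeta)|=(h|\zeta|)^{2d}|\hat G(\zeta)|$.

The Fourier transform of the indicator of a ball of radius at most one is $O(|\zeta|^{-(d+1)/2})$. Apply Plancherel's theorem in the variable $z$, and split the integral at $|\zeta|=1/h$. This gives

$$\mathbb E_\omega\langle a_\omega,w\rangle^2\le C\int|\zeta|^{-d-1}|\hat F(\zeta)|^2\,d\zeta\le Ch^{d+1}\big(\|F\|_2^2+\|G\|_2^2\big)\le Ch^{d+1}|w|^2 .$$

Dividing by $C_0h$ proves (iii). ∎

### 8.5. Proof of Lemma 7.2

Let $\varphi$ be an even, integrable, log-concave function on $\mathbb R$ with $\varphi(0)\ge b$ and $\int\varphi\ge b$. We first show that $\int_{-1/2}^{1/2}\varphi\ge b/2$.

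This is clear if $\varphi(1/2)\ge\varphi(0)/2$. Otherwise, log-concavity gives $\varphi(x+\frac12)\le\varphi(x)/2$ for all $x\ge0$. So at least half of $\int\varphi$ comes from $[-\frac12,\frac12]$.

Now put $b(L)=\min_{T\subseteq S}\operatorname{vol}(L\cap\mathbb R^T)$, and intersect $L$ with the slab $\{|x_i|\le\frac12\}$. Sections with $i\notin T$ do not change.

For $i\in T$, let $\varphi(x)$ be the volume of the slice of $L\cap\mathbb R^T$ at $x_i=x$. This function is even, and it is log-concave by the Brunn–Minkowski inequality. Moreover,

$$\varphi(0)=\operatorname{vol}(L\cap\mathbb R^{T\setminus\{i\}})\ge b(L),\qquad\int\varphi=\operatorname{vol}(L\cap\mathbb R^T)\ge b(L).$$

Hence one slab reduces $b(L)$ by a factor of at most two. Applying all $\#S$ slabs in turn proves the lemma. ∎
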